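# NECESSARY AND SUFFICIENT CONDITIONS FOR ASYMPTOTIC NORMALITY OF BAYES ACTIONS, AND EXACT RATES OF GLOBAL ROBUSTNESS

Claude

*Autonomous unpublished manuscript*

Abraham and Cadre (2004) proved that, uniformly over a class of twice differentiable loss functions, Bayes actions are asymptotically linear in the maximum likelihood estimate. We characterize the classes of locally convex losses for which this is true, under growth and nondegeneracy conditions that allow nondifferentiable losses and discontinuous priors. The criterion is deterministic and involves only Bayes actions against uniform distributions on small ellipsoids. It is also necessary for the mere existence of centered Gaussian limits in misspecified normal models. For losses that are equicontinuous in the parameter, validity in all regular models is decided by two-point distributions. For smooth classes we also obtain the leading term of the remainder, with no further assumption on the model. In the two main examples of Abraham and Cadre, this improves the rates $\sqrt n$ and $n$ for the Bayes actions set and the regret to $n$ and $n^2$.

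**1. Introduction.** A decision maker can seldom commit to one loss function and one prior. Global robustness analysis therefore works with a class $\mathcal L$ of losses and asks how much the Bayes action $d_l^n$, based on $n$ observations, varies with $l\in\mathcal L$. Uncertainty about the prior is included, because a change of prior density can be absorbed into the loss.

The main result of Abraham and Cadre (2004), hereafter AC, is their Theorem 4.1. Let $\theta_n$ be the maximum likelihood estimate, $\theta$ its limit and $d_l^\theta$ the minimizer of $l(\theta,\cdot)$. If the losses have equicontinuous, nondegenerate second derivatives, then for suitable matrices $A_l$,

$$\sqrt n\,\sup_{l\in\mathcal L}|d_l^n-d_l^\theta-A_l(\theta_n-\theta)|\to0\quad\text{in probability}.\tag{1.1}$$

Hence the Bayes actions process has a centered Gaussian limit. Two questions remain. First, AC ask in their Section 7 whether their conditions are necessary, and show by an example that smoothness cannot simply be dropped. Which classes do satisfy (1.1)? Second, in both of their main examples the limits found for the diameter of the Bayes actions set and for the regret are zero. What are the true rates?

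For a single loss, sufficient conditions go back to Bickel and Yahav (1969) and Ibragimov and Has'minskii (1981); see also Bunke and Milhaud (1998) and Ogihara (2013). DeRobertis and Hartigan (1981) treated density ratio classes of priors. Two later papers are closest to ours. Abraham (2005) obtained limits of the robustness measures for losses with left and right second derivatives. Requadt, Li and Munk (2025) studied one estimation loss, not necessarily convex, that is comparable to a power of the distance. They found the limit law when the rescaled posterior risk converges, and proved normality for locally quadratic losses. These results compute a limit from an assumed local form of the loss. We know of no earlier characterization of (1.1) or of asymptotic normality, even for one loss.

Section 2 contains two examples, and Section 3 fixes notation. Section 4 answers the first question. Theorem 4.1 approximates the Bayes actions uniformly, whether or not they have a limit law. Theorem 4.2, the main result, characterizes both (1.1) and asymptotic normality. Theorem 4.3 gives the two-point criterion. Section 5 answers the second question. Section 6 discusses the scope of the results and the origin of the tools, and Section 7 collects auxiliary results.

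**2. Examples.** In this section the observations are modeled as $N(\sigma,\Sigma)$ and the prior is flat. The posterior is then the law of $\bar X_n+G/\sqrt n$, where $G\sim N(0,\Sigma)$.

2.1. *A loss for which the model matters.* On $\mathbb R^2$ take $l(\sigma,d)=f(d-\sigma)$, where
$$f(u)=|u|^2+c\,(u_1^3-3u_1u_2^2)/|u|.$$
The second term is continuously differentiable and has a bounded Hessian off the origin. Thus $f$ is strictly convex for small $c>0$. It is neither even nor twice differentiable at $0$. By homogeneity, $d_l^n=\bar X_n+b(\Sigma)/\sqrt n$, where $b(\Sigma)$ minimizes $Ef(\cdot-G)$.

Invariance under rotation by $2\pi/3$ gives $b(I)=0$, so (1.1) holds for $\Sigma=I$. If $\Sigma=\operatorname{diag}(1,s)$ and $s\to0$, then $E\,\partial_1f(-G)\to2cE|G_1|>0$. Hence (1.1) fails for small $s$. A criterion for a given model must therefore involve $\Sigma$.

2.2. *Losses with continuous curvature.* Let $\omega$ be concave and nondecreasing, with $\omega(0)=\omega(0+)=0$ and $0<\omega\le1/2$ on $(0,\infty)$. Put $\Omega(t)=\int_0^t\omega$. Let $\mathcal F_\omega$ be the class of losses $f(d-\sigma)$ on the line such that
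$$f(0)=f'(0)=0,\qquad f''(0)=1,\qquad|f''(t)-f''(t')|\le\omega(|t-t'|).$$
For $h>0$ we have $|f'(h)+f'(-h)|=|\int_0^h(f''(t)-f''(-t))\,dt|\le\Omega(2h)/2$. Therefore

$$|Ef'(G/\sqrt n)|\le\kappa_n:=\tfrac14E\,\Omega(2|G|/\sqrt n).\tag{2.1}$$

The values $\pm\kappa_n$ are attained when $f''(t)=1\pm\frac12\operatorname{sgn}(t)\,\omega(2|t|)$, and these two losses belong to $\mathcal F_\omega$ by concavity of $\omega$. Since $1/2\le f''\le3/2$, the diameter of the Bayes actions set lies between $4\kappa_n/3$ and $4\kappa_n$. Section 5 shows that it is equivalent to $2\kappa_n$ in every model with a normal posterior limit.

**3. Preliminaries and notation.**

3.1. *The model.* The parameter space is $\mathbb R^k$ and the decision space is $\mathbb R^p$. We write $|\cdot|$ for Euclidean and operator norms and $B(c,r)$ for open balls. The prior $\pi$ and the point $\theta$ are fixed, and $\pi_n$ is the posterior in a possibly misspecified model. Put $\varepsilon_n=n^{-1/2}$ and $Z_n=\sqrt n(\theta_n-\theta)$. The symbols $o_P$, $O_P$ and $\rightsquigarrow$ refer to outer probability, as in van der Vaart and Wellner (1996).

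The assumptions P1–P4 on the model are listed in Section 7.1. In words, $Z_n\rightsquigarrow Z\sim N(0,V)$, the posterior concentrates at $\theta$, and the posterior law of $\sqrt n(\sigma-\theta_n)$ tends to a centered law $F$. We say that the model is *regular of type* $\Sigma$ if P1–P4 hold with $F=N(0,\Sigma)$ and $\Sigma$ positive definite.

The *normal model* $\mathcal N(\Sigma,V)$ uses the likelihood of $N(\sigma,\Sigma)$ for observations drawn from $N(\theta,V)$. It is regular of type $\Sigma$ if $\pi$ has a positive continuous density near $\theta$.

3.2. *The class of loss functions.* A loss is a Borel function $l:\mathbb R^k\times\mathbb R^p\to[0,\infty)$. We assume throughout that A1–A4 hold for some constants $C\ge2$, $q\ge1$ and $\rho,\eta>0$, with $U=B(\theta,\rho)$.

A1. For $l\in\mathcal L$ and $\sigma\in U$, $l(\sigma,\cdot)$ has a unique minimizer $d_l^\sigma$. As $\sigma,\sigma'\to\theta$, uniformly in $l$,
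$$|d_l^\sigma-d_l^{\sigma'}|\le C|\sigma-\sigma'|+o(|\sigma-\theta|+|\sigma'-\theta|).$$

Write $e_l(\sigma,d)=l(\sigma,d)-l(\sigma,d_l^\sigma)$ and $B_l=B(d_l^\theta,\eta)$.

A2. For each $l$ there is a function $\lambda_l$ on $[0,\infty)$ with $\lambda_l(0)=0$, $\lambda_l(1)=1$ and $t\lambda_l(r)\le\lambda_l(tr)\le t^q\lambda_l(r)$ for $t\ge1$. For $\sigma\in U$, the function $e_l(\sigma,\cdot)$ is convex on $B_l$, is at least $1/C$ outside $B_l$, and satisfies
$$C^{-1}\lambda_l(|d-d_l^\sigma|)\le e_l(\sigma,d)\le C\lambda_l(|d-d_l^\sigma|),\qquad d\in B_l.$$

A3. There is $g\in L_1(\pi)$, bounded on $U$, such that $l(\sigma,d)\le g(\sigma)$ for all $l$, all $\sigma$ and all $d\in B_l$.

A4. At least one of the following holds.

(i) $p=1$.

(ii) $\{d_l^\sigma:|\sigma-\theta|\le r\}\supset B(d_l^\theta,r/C)$ for all $l$ and $0<r<\rho$.

(iii) For all $l$, $\lambda_l(r)=r^2$, and for $\sigma\in U$ and $d\pm v\in B_l$,
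$$C^{-1}|v|^2\le l(\sigma,d+v)+l(\sigma,d-v)-2l(\sigma,d)\le C|v|^2.$$

Case (ii) includes all estimation problems, where $d_l^\sigma=\sigma$. Case (iii) includes the classes of AC (Example 4.1 below). One class may mix absolute, quantile, Huber and power losses. After enlarging $C$ and shrinking $\rho$, we may assume that $|d_l^\sigma-d_l^\theta|\le C|\sigma-\theta|$ on $U$.

3.3. *The Bayes actions process.* Put $l^n(d)=\int l(\sigma,d)\,\pi_n(d\sigma)$ and $\operatorname{reg}_l^n(d)=l^n(d)-\inf l^n$. A Bayes actions process is any family of random variables $d_l^n$ with $l^n(d_l^n)\le\inf l^n+e^{-n}$. Exact minimizers qualify, and on a completed probability space such a family always exists by measurable selection. We write
$$T_l^n=\sqrt n(d_l^n-d_l^\theta),\qquad\mathcal A^n=\{d_l^n:l\in\mathcal L\}.$$
Functions on $\mathcal L$ are given the supremum norm.

3.4. *Tangent losses.* For $r>0$ and $r|s|<\rho$, define
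$$\delta_{l,r}(s)=\frac{d_l^{\theta+rs}-d_l^\theta}{r},\qquad\Lambda_{l,r}(s,a)=\frac{e_l(\theta+rs,\,d_l^\theta+ra)}{\lambda_l(r)}.$$
Set $\Lambda_{l,r}(s,a)=0$ if $r|s|\ge\rho$. Let $\chi_-(t)=\min(t,t^q)$ and $\chi_+(t)=\max(t,t^q)$. By A2, if $r|s|<\rho$ and $r|a|<\eta$, then

$$C^{-1}\chi_-(|a-\delta_{l,r}(s)|)\le\Lambda_{l,r}(s,a)\le C\chi_+(|a-\delta_{l,r}(s)|).\tag{3.1}$$

The following equicontinuity condition is assumed only where stated.

E. For every $R$, $\Lambda_{l,r}(s,a)-\Lambda_{l,r}(s',a)\to0$ as $r\to0$ and $|s-s'|\to0$, uniformly in $l$ and in $|s|,|s'|,|a|\le R$.

For a probability $\nu$ with a finite $q$th moment, let
$$M_{l,r}^\nu(x,a)=\int\Lambda_{l,r}(x+\tau,a)\,\nu(d\tau),\qquad\Delta_{l,r}^\nu(x,a)=M_{l,r}^\nu(x,a)-\inf_bM_{l,r}^\nu(x,b).$$
Let $t_{l,r}^\nu(x)$ be any minimizer of $M_{l,r}^\nu(x,\cdot)$. It exists for bounded $x$ and small $r$ (Section 7.2).

A *tangent* along a sequence $l_j\in\mathcal L$, $r_j\to0$, is a pair $(\Lambda,\delta)$ such that $\delta_{l_j,r_j}\to\delta$ locally uniformly and, for every $a$, $\Lambda_{l_j,r_j}(\cdot,a)\to\Lambda(\cdot,a)$ in the sense of distributions. By Lemma 7.3, tangents exist along subsequences. We always use the version given by that lemma, which is convex in $a$ and satisfies (3.1) everywhere.

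We define $M_\Lambda^\nu$ and $\Delta_\Lambda^\nu$ as above, and write $t_\Lambda(x)$ for the minimizer of $M_\Lambda^F(x,\cdot)$ (Lemma 7.4). Given a bounded family $(A_l)$ of $p\times k$ matrices, we call $(\Lambda,\delta,A)$ a tangent if also $A_{l_j}\to A$.

**4. Asymptotics of the Bayes actions process.** The first result requires no convergence of the rescaled losses.

THEOREM 4.1. *Under* P1–P3, $\sup_l|T_l^n|=O_P(1)$. *Suppose also that* P4 *holds, and that either $F$ has full support or* A4(iii) *holds. Then*
$$\sup_{l\in\mathcal L}|T_l^n-t_{l,\varepsilon_n}^F(Z_n)|=o_P(1).$$

Let $\mathcal E_\Sigma=\{\tau:\tau^\top\Sigma^{-1}\tau\le1\}$, and let $d_l(c,r)$ be any minimizer of $\int_{c+r\mathcal E_\Sigma}l(\sigma,\cdot)\,d\sigma$.

THEOREM 4.2. *Let the model be regular of type $\Sigma$. Let $(A_l)$ be a bounded family of $p\times k$ matrices and put $\hat d_l^n=d_l^\theta+A_l(\theta_n-\theta)$. The following are equivalent.*

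(a) $\sqrt n\,\sup_l|d_l^n-\hat d_l^n|=o_P(1)$.

(b) $\sup_l\operatorname{reg}_l^n(\hat d_l^n)/\lambda_l(\varepsilon_n)=o_P(1)$.

(c) *For every $x\in\mathbb R^k$, $\ \sup_l|d_l(\theta+rx,r)-d_l^\theta-rA_lx|=o(r)$ as $r\to0$.*

*They imply $(T_l^n)_l\rightsquigarrow(A_lZ)_l$, $\ \sup_l|T_l^n|\rightsquigarrow\sup_l|A_lZ|$ and*

$$\sup_l|d_l^{\theta+h}-d_l^\theta-A_lh|=o(|h|),\qquad h\to0.\tag{4.1}$$

*If $\pi$ has a positive continuous density near $\theta$, then a bounded family satisfying* (a)–(c) *exists if and only if the following holds.*

(d) *For every positive definite $V$, in the model $\mathcal N(\Sigma,V)$ the process $(T_l^n)_l$ converges weakly to some tight centered Gaussian process.*

Condition (d) prescribes nothing about the covariance of the limit. Thus centered Gaussian limits alone force the differentiability (4.1), and they force (1.1) in every regular model of type $\Sigma$. The next result removes the reference to $\Sigma$.

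THEOREM 4.3. *Assume* E *and let $(A_l)$ be bounded. Condition* (c) *holds for every $\Sigma$ if and only if the following holds.*

(e) *For all $s,s'\in\mathbb R^k$, the action $d_l^\theta+rA_l(s+s')/2$ minimizes $l(\theta+rs,\cdot)+l(\theta+rs',\cdot)$ up to an error $o(\lambda_l(r))$, uniformly in $l$.*

*Under* A4(iii), *such a family $(A_l)$ exists if and only if the map*
$$(\sigma,\sigma')\mapsto\arg\min_d\{l(\sigma,d)+l(\sigma',d)\}$$
*is differentiable at $(\theta,\theta)$, uniformly in $l$.*

Condition (c) is unchanged when $\Sigma$ is multiplied by a scalar. So for $k=1$, (1.1) holds either in all regular models or in none.

From the point of view of robustness, consider an estimation problem in which $\mathcal L$ contains the squared-error loss, with Bayes action $d_0^n$. Theorem 4.1 gives $\sqrt n(d_0^n-\theta_n)=o_P(1)$. By Theorem 4.2, Lemma 7.2(ii) and (7.1), in a regular model each of
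$$\sqrt n\,\operatorname{diameter}\mathcal A^n=o_P(1),\qquad\sup_l\operatorname{reg}_l^n(d_0^n)/\lambda_l(\varepsilon_n)=o_P(1)$$
is equivalent to (c) with $A_l=I$.

The proofs show that (a)–(c) are equivalent to

$$t_\Lambda(x)=Ax\quad\text{for every tangent }(\Lambda,\delta,A)\text{ and every }x.\tag{4.2}$$

We use this in the examples.

EXAMPLE 4.1 (The classes of AC). Let $\mathcal L$ be locally $\pi$-dominated and satisfy conditions 1a–1g of AC. In their notation, $D_{01}l$ and $D_{02}l$ are the gradient and Hessian in $d$, and $D_{11}l$ is the mixed derivative. Put $H_l=D_{02}l(\theta,d_l^\theta)$ and $A_l=-H_l^{-1}D_{11}l(\theta,d_l^\theta)$. By 1a–1e, the eigenvalues of $H_l$ are bounded away from $0$ and $\infty$, the family $(A_l)$ is bounded, and as $(h,a)\to0$, uniformly in $l$,
$$D_{02}l(\theta+h,d_l^\theta+a)\to H_l,\qquad D_{01}l(\theta+h,d_l^\theta+a)=H_l(a-A_lh)+o(|h|+|a|).$$

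Take $\eta$ small, and then $\rho$ small. For $\sigma\in U$ and $d\notin B_l$, the difference $l(\sigma,d)-l(\sigma,d_l^\theta)$ exceeds a positive constant. This follows from 1d and 1g if $d$ lies in the compact set $K$ of 1f, and from 1d and 1f otherwise. Together with the last display, this gives (4.1), A1, A2 and A4(iii), with $q=2$. Condition A3 follows by covering a compact neighborhood of $K$ with finitely many balls of domination.

Moreover, $\Lambda_{l,r}(s,a)-\frac12(a-A_ls)^\top H_l(a-A_ls)\to0$, uniformly in $l$ and in bounded $(s,a)$. So E holds, and (4.2) holds for every centered $F$, normal or not. Theorem 4.1 therefore contains Theorem 4.1 of AC.

EXAMPLE 4.2 (Invariant losses). Let $p=k$ and $l(\sigma,d)=f(d-\sigma)$, where $f$ is convex and $C^{-1}\lambda_l(|h|)\le f(h)\le C\lambda_l(|h|)$. Assume that $\pi$ has a finite $q$th moment. Then A1–A4 and E hold, and (4.1) forces $A_l=I$.

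The tangents are $\phi(a-s)$, where $\phi$ is a locally uniform limit of $f_j(r_j\,\cdot)/\lambda_{l_j}(r_j)$. Condition (e) says that $a=0$ minimizes $\phi(a+h)+\phi(a-h)$ for all $h$ and all such $\phi$. This holds if $\phi$ is even. Conversely, it implies that $\phi(h)-\phi(-h)$ has zero gradient almost everywhere, so $\phi$ is even. Hence (c) holds for every $\Sigma$ if and only if

$$\sup_f\Big|\frac{f(h)}{f(-h)}-1\Big|\to0,\qquad h\to0.\tag{4.3}$$

EXAMPLE 4.3 (Joint robustness to loss and prior). Let $k=p=1$. Let $\mathcal L$ be any class of losses $w(\sigma)f(d-\sigma)$, with $f$ and $\pi$ as in Example 4.2 and $w$ Borel with $C^{-1}\le w\le C$. In a regular model, (1.1) holds if and only if (4.3) holds and, for every $x$,

$$\sup_w\Big|\int_\theta^{\theta+rx}w-x\int_\theta^{\theta+r}w\Big|=o(r).\tag{4.4}$$

Indeed, the tangents are $v(s)\phi(a-s)$, where $v$ is a weak limit of $w_j(\theta+r_j\,\cdot)$. Conditions (4.3) and (4.4) say that every $\phi$ is even and every $v$ is constant, which implies (4.2).

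Conversely, under (4.2), identity (4.6) below gives $v(x+h)\phi'(-h)+v(x-h)\phi'(h)=0$ for almost all $(x,h)$. So for almost every $h>0$ we have $v(\cdot+2h)=c_hv$ almost everywhere, where $c_h=\phi'(h)/|\phi'(-h)|$. Iterating and using the bounds on $v$, we get $c_h=1$. Thus $\phi$ is even and $v$ is constant.

In particular, an irregular prior cannot offset an asymmetric loss. The weight $2+\sin(1/(\sigma-\theta))$ satisfies (4.4), while a weight with a jump at $\theta$ does not.

PROOF OF THEOREM 4.1. The first assertion is Lemma 7.2(i). By Lemma 7.2(ii),

$$\sup_l\Delta_{l,\varepsilon_n}^F(Z_n,T_l^n)=o_P(1).\tag{4.5}$$

It is enough to show that for all $R,\beta>0$ there is $c>0$ such that, for all $l$,
$$r\le c,\quad|x|\le R,\quad\Delta_{l,r}^F(x,a)\le c\quad\Longrightarrow\quad|a-t_{l,r}^F(x)|<\beta.$$
Otherwise there are $l_j$, $r_j\to0$, $x_j\to x$ and $a_j$ with $\Delta_{l_j,r_j}^F(x_j,a_j)\to0$ and $|a_j-t_{l_j,r_j}^F(x_j)|\ge\beta$. Extract a tangent. By Lemma 7.3(ii), $M_\Lambda^F(x,\cdot)$ has two distinct minimizers, which contradicts Lemma 7.4(ii). □

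PROOF OF THEOREM 4.2. Let $\nu$ be the uniform distribution on $\mathcal E_\Sigma$. For fixed $x$ and small $r$ we may write $d_l(\theta+rx,r)=d_l^\theta+r\,t_{l,r}^\nu(x)$.

STEP 1. *(4.2), (a) and (b) are equivalent.* Under (4.2), Lemma 7.3 shows that $t_{l,r}^F(x)-A_lx\to0$ uniformly in $l$ and in bounded $x$. Theorem 4.1 then gives (a). Under (a), the Lipschitz bound (7.1) lets us replace $T_l^n$ by $A_lZ_n$ in (4.5), and Lemma 7.2(ii) gives (b).

Assume (b) and take a tangent $(\Lambda,\delta,A)$. By Lemma 7.3(iii) we may suppose that $r_j=\varepsilon_{n_j}$ for integers $n_j$. The variable $\Delta_{l_j,r_j}^F(Z_{n_j},A_{l_j}Z_{n_j})$ tends to $0$ in probability by Lemma 7.2(ii). It tends in law to $\Delta_\Lambda^F(Z,AZ)$ by Lemma 7.3(ii). Since $Z$ has full support and $\Delta_\Lambda^F$ is continuous, (4.2) follows.

The two stated weak limits follow from (a) by continuous mapping.

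STEP 2. *(4.2) implies (4.1) and (c).* Fix a tangent $(\Lambda,\delta,A)$. Its dilations $\Lambda^u$, defined in Lemma 7.3(iii), are tangents with the same $A$. Hence $t_{\Lambda^u}=A$ for all $u>0$, and Lemma 7.4(iii) gives $\delta=A$. Since the tangent is arbitrary, (4.1) follows. By (7.3), $Ax$ minimizes $M_\Lambda^{N(0,u^2\Sigma)}(x,\cdot)$ for all $x$ and $u$.

We claim that $Ax$ is the unique minimizer of $M_\Lambda^\nu(x,\cdot)$. By Lemma 7.3, the claim implies (c). If $A=0$, it is immediate from (3.1). If $A\ne0$, then by A4 and Lemma 7.3(i), either $A$ is onto or A4(iii) holds.

Call $x$ *good* if $\Lambda(s,\cdot)$ is differentiable at $Ax$ for almost every $s$. Under A4(iii) every $x$ is good, because a convex function whose second differences are $O(|v|^2)$ is differentiable. Suppose that $A$ is onto. For each $s$, the convex function $\Lambda(s,\cdot)$ is differentiable off a null set, and the preimage of this set under $A$ is null. By Fubini's theorem, almost every $x$ is good.

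For good $x$, put $\psi_x(\tau)=\nabla_a\Lambda(x+\tau,Ax)$. By (7.1), $\psi_x$ has polynomial growth and we may differentiate under the integral sign. The first-order conditions read
$$0=\int\psi_x(\tau)e^{-y\,\tau^\top\Sigma^{-1}\tau}\,d\tau=\int_0^\infty ye^{-yv}\Big(\int_{\sqrt v\,\mathcal E_\Sigma}\psi_x(\tau)\,d\tau\Big)dv,\qquad y>0.$$
The inner integral is continuous in $v$. Uniqueness of Laplace transforms therefore gives

$$\int_{u\mathcal E_\Sigma}\psi_x(\tau)\,d\tau=0,\qquad u>0.\tag{4.6}$$

So $Ax$ is a stationary point of the convex function $M_\Lambda^\nu(x,\cdot)$, and $\Delta_\Lambda^\nu(x,Ax)=0$. By continuity this extends to every $x$. Uniqueness follows from Lemma 7.4(i), since when $A$ is onto the set $\delta(x+\mathcal E_\Sigma)$ is a neighborhood of $Ax$.

STEP 3. *(c) implies (4.2).* By (c) and Lemma 7.3(ii), $Ax$ minimizes $M_\Lambda^\nu(x,\cdot)$ for every tangent and every $x$. Applying this to the dilations and using (7.3), we get the same conclusion for the uniform distribution on $u\mathcal E_\Sigma$, for every $u>0$. The law $N(0,\Sigma)$ is a mixture of these distributions, so $Ax$ minimizes $M_\Lambda^F(x,\cdot)$.

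Condition (4.2) depends on the model only through $\Sigma$. Hence it implies (d), by Step 1. It remains to prove the converse.

STEP 4. *Under (d), every tangent has $t_\Lambda=\delta$, and $\delta$ is linear.* Let $(W_l^V)_l$ be the limit in (d), and let $\Gamma_l(V)$ be the covariance matrix of $W_l^V$. Take a tangent along $(l_j,\varepsilon_{n_j})$. By Theorem 4.1 and Lemma 7.3(ii), in the model $\mathcal N(\Sigma,V)$,
$$T_{l_j}^{n_j}\rightsquigarrow t_\Lambda(Z),\qquad Z\sim N(0,V).$$
The map $t_\Lambda$ does not depend on $V$.

Weak convergence to a tight limit is uniform over functions bounded by $1$ with Lipschitz constant $1$ [van der Vaart and Wellner (1996), Section 1.12]. Evaluation at $l_j$ is $1$-Lipschitz, so $W_{l_j}^V\rightsquigarrow t_\Lambda(Z)$ as well. Consequently $t_\Lambda(Z)$ is centered normal for every $V$.

By Lemma 7.4(ii), $t_\Lambda$ is continuous and stays within a bounded distance of the Lipschitz map $\delta$. Lemma 7.5, applied to each coordinate, shows that $t_\Lambda$ is linear. The same holds for all dilations, so $t_\Lambda=\delta$ by Lemma 7.4(iii). Since covariances of weakly convergent normal laws converge,

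$$\Gamma_{l_j}(V)\to\delta V\delta^\top.\tag{4.7}$$

STEP 5. *Construction of $(A_l)$ under (d).* For each $l$, choose a tangent along a sequence with $l_j\equiv l$, and let $A_l$ be its linear map $\delta$. Then $|A_l|\le C$, and $\Gamma_l(V)=A_lVA_l^\top$ by (4.7).

For an arbitrary tangent $(\Lambda,\delta,A)$, (4.7) now gives $AVA^\top=\delta V\delta^\top$ for every $V$. Letting $V\to vv^\top$, we get $Av=\pm\delta v$ for each $v$. A vector space is not the union of two proper subspaces, so $\delta=\pm A$. With $\|\cdot\|$ the supremum norm on the unit ball, it follows that
$$\beta(r):=\sup_l\,\sup_{r'\le r}\,\min_\pm\|\delta_{l,r'}\mp A_l\|\to0,\qquad r\to0.$$

We show that $\|\delta_{l,r}-A_l\|\le5\beta(r)$. This is clear if $|A_l|\le2\beta(r)$. Otherwise, choose for each $r'\le r$ a sign $\varsigma(r')$ with $\|\delta_{l,r'}-\varsigma(r')A_l\|\le\beta(r)$. For $1/2\le u\le1$, the identity $\delta_{l,ur'}(s)=\delta_{l,r'}(us)/u$ gives
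$$|\varsigma(ur')-\varsigma(r')|\,|A_l|\le3\beta(r)<2|A_l|.$$
So $\varsigma$ is constant on $(0,r]$. It equals $+1$ far along the sequence that defines $A_l$, which proves the bound. Hence $t_\Lambda=\delta=A$ for every tangent, and this is (4.2). □

PROOF OF THEOREM 4.3. Under E, Lemma 7.3(ii) applies to two-point distributions. Thus (e) is equivalent to the following property of every tangent:

$$Ax\text{ minimizes }\Lambda(x+h,\cdot)+\Lambda(x-h,\cdot)\quad\text{for all }x,h.\tag{4.8}$$

Integrating in $h$ against $N(0,\Sigma)$ gives (4.2), and hence (c), for every $\Sigma$.

Conversely, assume (c) for every $\Sigma$. By Steps 2 and 3 above, (4.2) holds for every $\Sigma$, and $\delta=A$. If $A=0$, then (4.8) follows from (3.1). Otherwise almost every $x$ is good, and for good $x$,
$$\int\psi_x(\tau)e^{-\tau^\top P\tau}\,d\tau=0\quad\text{for all positive definite }P.$$
Differentiate repeatedly in the entries of $P$ at $P=I$. This shows that $\psi_x(\tau)e^{-|\tau|^2}$ is orthogonal to every monomial of even degree. So all moments of $(\psi_x(\tau)+\psi_x(-\tau))e^{-|\tau|^2}$ vanish. Its Fourier transform is entire, hence zero. Thus $\psi_x(h)+\psi_x(-h)=0$ for almost every $h$. Convexity gives (4.8) for a dense set of $(x,h)$, and continuity of $\Lambda$ gives it everywhere.

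Finally, assume A4(iii). The minimizer in (4.8) is then unique. By Lemma 7.3(ii), (4.8) holds for all tangents if and only if
$$\arg\min_d\{l(\theta+h,d)+l(\theta+h',d)\}=d_l^\theta+A_l(h+h')/2+o(|h|+|h'|)$$
uniformly in $l$. By symmetry, any derivative of the two-point action at $(\theta,\theta)$ has this form, and taking $h=h'$ shows that $|A_l|\le C$. □

**5. Exact rates for the Bayes actions set and the posterior regret.** In this section $q=2$ and $\lambda_l(r)=r^2$. We add two conditions.

B1. For $\sigma\in U$, $l(\sigma,\cdot)$ is twice continuously differentiable on $B_l$, with Hessian bounded by $C$. As $(\sigma,a)\to(\theta,0)$, $D_{02}l(\sigma,d_l^\theta+a)\to H_l:=D_{02}l(\theta,d_l^\theta)$ uniformly in $l$.

B2. There are matrices $J_l(m)$ and a concave nondecreasing function $\omega$, positive on $(0,\infty)$ with $\omega(0)=\omega(0+)=0$, such that for all $l$ and all $\sigma,m\in U$,
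$$|D_{01}l(\sigma,d_l^m)-J_l(m)(\sigma-m)|\le C|\sigma-m|\,\omega(|\sigma-m|).$$

Condition B1 holds for the classes of AC, and B2 quantifies their smoothness. Put $\gamma_n=\varepsilon_n\omega(\varepsilon_n)$. Let $\bar\pi_n$ be the posterior conditioned on $U$, and let $m_n$ be its mean. Define
$$v_l^n=-H_l^{-1}\int D_{01}l(\sigma,d_l^{m_n})\,\bar\pi_n(d\sigma).$$
Centering at $m_n$ rather than at $\theta_n$ avoids any higher-order assumption on the model.

THEOREM 5.1. *Assume* P1–P3, B1 *and* B2. *Then, uniformly in $l$,*
$$v_l^n=O_P(\gamma_n),\qquad d_l^n=d_l^{m_n}+v_l^n+o_P(\gamma_n).$$
*For every $R$, uniformly in $l$ and in $|v|\le R\gamma_n$,*
$$\operatorname{reg}_l^n(d_l^{m_n}+v)=\tfrac12(v-v_l^n)^\top H_l(v-v_l^n)+o_P(\gamma_n^2).$$

Suppose that $d_l^\sigma$ does not depend on $l$, and let $d_0^n$ be the Bayes action of a fixed member of $\mathcal L$. The theorem gives
$$\operatorname{diameter}\mathcal A^n=O_P(\gamma_n),\qquad\sup_l\operatorname{reg}_l^n(d_0^n)=O_P(\gamma_n^2).$$
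In Example 4.1 of AC, $D_{01}l(\sigma,m)$ is $2(m-\sigma)$ times a weight that is uniformly Lipschitz near $\theta$. In their Example 4.2 it is $f'(m-\sigma)$, with $f'''$ uniformly bounded near $0$. In both cases B2 holds with $\omega(t)=t$. The two measures are therefore $O_P(n^{-1})$ and $O_P(n^{-2})$, where AC obtain $o_P(n^{-1/2})$ and $o_P(n^{-1})$.

The orders $\gamma_n$ and $\gamma_n^2$ are attained for every modulus.

THEOREM 5.2. *Let $\mathcal L=\mathcal F_\omega$, let $\pi$ have a finite second moment, and assume* P1–P3 *with $F=N(0,\Sigma)$, $\Sigma>0$. Let $d_0^n$ correspond to $f(t)=t^2/2$. With $\kappa_n$ as in* (2.1),
$$\operatorname{diameter}\mathcal A^n=(2+o_P(1))\,\kappa_n,\qquad\sup_l\operatorname{reg}_l^n(d_0^n)=(\tfrac12+o_P(1))\,\kappa_n^2.$$

For instance, if $\omega(t)=Lt^\alpha$ near $0$, with $0<\alpha\le1$, the diameter is equivalent to
$$\frac{2^\alpha L}{1+\alpha}\,E|G|^{1+\alpha}\,n^{-(1+\alpha)/2}.$$
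Every class $\mathcal F_\omega$ satisfies 1a–1g of AC, and $\omega$ may tend to zero arbitrarily slowly. So no rate of convergence can be added to (1.1) under those conditions alone.

PROOF OF THEOREM 5.1. By P3, $\pi_n(U)\to1$ and $\sqrt n(m_n-\theta_n)\to0$ in probability, and $n\int|\sigma-m_n|^2\,d\bar\pi_n=O_P(1)$. Concavity gives $\omega(t\varepsilon_n)\le(1+t)\omega(\varepsilon_n)$ and $\gamma_n\ge\omega(1)/n$. By A2, the eigenvalues of $H_l$ lie in $[2/C,2C]$. Integrate B2 with $m=m_n$. The linear term vanishes, so $\sup_l|v_l^n|=O_P(\gamma_n)$.

Now use Taylor's formula and B1 for $\sigma\in U$, and A3 and P2 for $\sigma\notin U$. Write $Q_l(v)=\frac12v^\top H_lv$. Uniformly in $l$ and in $|v|\le n^{-1/4}$,

$$\frac{l^n(d_l^{m_n}+v)-l^n(d_l^{m_n})}{\pi_n(U)}=Q_l(v-v_l^n)-Q_l(v_l^n)+o_P(1)|v|^2+o_P(n^{-3}).\tag{5.1}$$

By Lemma 7.2(i), $\tilde v_l=d_l^n-d_l^{m_n}$ is uniformly $O_P(\varepsilon_n)$. Comparing (5.1) at $\tilde v_l$ and at $v_l^n$, we get
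$$|\tilde v_l-v_l^n|^2\le o_P(1)\big(|\tilde v_l-v_l^n|^2+|v_l^n|^2\big)+o_P(n^{-3}).$$
Hence $\sup_l|\tilde v_l-v_l^n|=o_P(\gamma_n)$. Subtracting (5.1) at $\tilde v_l$ from (5.1) at $v$ gives the expansion of the regret. □

PROOF OF THEOREM 5.2. Here $d_l^\sigma=\sigma$, $H_l=1$, and B2 holds with $J_l=-1$. Put $g_{f,n}(\tau)=[f'(-\varepsilon_n\tau)+\varepsilon_n\tau]/\gamma_n$. Then $g_{f,n}(0)=0$, $|g_{f,n}'(\tau)|\le1+|\tau|$ and
$$v_l^n=-\gamma_n\int g_{f,n}\big(\sqrt n(\sigma-m_n)\big)\,\bar\pi_n(d\sigma).$$
By the derivative bound, replacing $m_n$ by $\theta_n$ changes the integral by $o_P(1)$, uniformly in $f$. Lemma 7.1 then gives
$$v_l^n=-Ef'(G/\sqrt n)+o_P(\gamma_n)$$
uniformly in $f$. By Section 2.2, the main term has extreme values $\pm\kappa_n$, and it vanishes for $f(t)=t^2/2$.

Finally, $\Omega(t)\ge t\omega(t)/2$ and $\omega(t\varepsilon_n)\ge\min(1,t)\,\omega(\varepsilon_n)$. Hence $\kappa_n/\gamma_n$ is bounded away from zero, and Theorem 5.1 gives both assertions. □

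**6. Discussion.** AC attribute the failure of (1.1) in their counterexample to a missing second derivative. Theorem 4.3 and Example 4.2 show that the obstruction is local asymmetry of the loss. Second derivatives are one way to exclude it. Our characterization relies on local convexity and on A4. We make no claim for losses that are not locally convex, some of which are covered by the limit theorem of Requadt, Li and Munk (2025). Also, (d) uses misspecified normal models, whereas the equivalence of (a)–(c) holds within any single regular model.

Several tools have classical sources. Localization of the posterior risk follows Ibragimov and Has'minskii (1981). Working with all rescaled limits at once is borrowed from the tangent measures of Preiss (1987). The passage from Gaussian averages to averages over ellipsoids is in the spirit of converse Fatou theorems [Rudin (1978), Sarkar (2020)]. Lemma 7.5 is a relative, for centered laws, of the characterization of normality-preserving maps by Ghosh (1969). For one smooth loss, corrections of order $1/n$ go back to Lindley (1961) and Johnson (1970), under higher-order conditions on the likelihood.

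**7. Auxiliary assumptions and results.**

7.1. *The assumptions on the model.* Let $F_n$ be the image of the restriction of $\pi_n$ to $U$ under $\sigma\mapsto\sqrt n(\sigma-\theta_n)$.

P1. $Z_n\rightsquigarrow Z\sim N(0,V)$, with $V$ positive definite.

P2. For all nonnegative $g\in L_1(\pi)$ and all $\alpha,j>0$, $\ n^j\int_{|\sigma-\theta|\ge\alpha}g\,d\pi_n=o_P(1)$.

P3. There is a centered probability $F$ with a finite $q$th moment such that $\int f\,dF_n\to\int f\,dF$ in probability for every continuous $f$ with $|f(\tau)|\le1+|\tau|^q$.

P4. Either $\mathcal L$ satisfies E, or $F$ has a density and the convergence in P3 is uniform over all Borel $f$ with $|f(\tau)|\le1+|\tau|^q$.

By P2, the radius of $U$ is immaterial. The assumptions M1–M4 of AC imply P1–P3 with $q=2$. For P3, their M4 treats the ball of logarithmic radius. On the rest of $U$ the integrand is $O_P(n)$, and their M3 makes the posterior mass $O_P(n^{-2})$.

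The second alternative in P4 is the Bernstein–von Mises theorem with moments. Suppose that $\pi$ has a positive continuous density $w_0$ near $\theta$, and consider $\mathcal N(\Sigma,V)$. Near $\theta$, the rescaled posterior density is proportional to $w_0(\theta_n+\varepsilon_n\tau)e^{-\tau^\top\Sigma^{-1}\tau/2}$. Outside any neighborhood of $\theta$, the likelihood is exponentially small relative to its maximum, with probability tending to one. So P1–P4 follow by dominated convergence.

7.2. *Localization of the posterior risk.* For every $R$ there is $C_R$ such that, for small $r$, all $l$ and $s$, and $|a|,|a'|\le R$,

$$\Lambda_{l,r}(s,a)\le C_R(1+|s|^q),\qquad|\Lambda_{l,r}(s,a)-\Lambda_{l,r}(s,a')|\le C_R(1+|s|^q)|a-a'|.\tag{7.1}$$

The first bound follows from (3.1) and $|\delta_{l,r}(s)|\le C|s|$. The second follows by convexity from the first bound on a larger ball. Next, for $S,K\ge1$ and small $r$,

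$$\Lambda_{l,r}(s,a)\ge K\quad\text{whenever }|s|\le S\text{ and }|a|\ge C(S+K).\tag{7.2}$$

If $r|a|<\eta$, this follows from (3.1). Otherwise A2 gives $\Lambda_{l,r}(s,a)\ge1/(C\lambda_l(r))\ge1/(Cr)$.

Given $\nu$ and $R$, (7.1) and (7.2) provide $R'$ such that, for small $r$ and all $l$,
$$M_{l,r}^\nu(x,a)\ge M_{l,r}^\nu(x,0)+2\quad\text{whenever }|x|\le R\text{ and }|a|\ge R'.$$
We call this property *coercivity*. With (7.1), it shows that minimizers exist.

LEMMA 7.1. *Let $\mathcal G_n$ be sets of Borel functions bounded by $c(1+|\tau|^q)$. Suppose that $\sup_{f\in\mathcal G_n}|f(\tau)-f(\tau')|\to0$ as $n\to\infty$ and $|\tau-\tau'|\to0$, uniformly on bounded sets. Under* P3, $\sup_{f\in\mathcal G_n}|\int f\,d(F_n-F)|=o_P(1)$.

PROOF. Take a continuous partition of unity $\xi_0,\ldots,\xi_N$. Let $\xi_0$ vanish on $B(0,S)$, and for $i\ge1$ let $\xi_i$ be supported in a ball $B(\tau_i,\beta)\subset B(0,S+1)$. Then
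$$\Big|\int f\,d(F_n-F)\Big|\le c\int\xi_0(\tau)(1+|\tau|^q)\,d(F_n+F)+2\max_{i\ge1}\sup_{B(\tau_i,\beta)}|f-f(\tau_i)|+\sum_{i\ge1}|f(\tau_i)|\Big|\int\xi_i\,d(F_n-F)\Big|.$$
Let $n\to\infty$, then $\beta\to0$, and then $S\to\infty$. □

LEMMA 7.2. (i) *Under* P1–P3, $\sup_l|T_l^n|=O_P(1)$.

(ii) *Under* P1–P4, *for every $R$,*
$$\sup_l\sup_{|a|\le R}\Big|\frac{\operatorname{reg}_l^n(d_l^\theta+\varepsilon_na)}{\lambda_l(\varepsilon_n)}-\Delta_{l,\varepsilon_n}^F(Z_n,a)\Big|=o_P(1).$$

PROOF. Up to a finite term that does not depend on $a$, $l^n(d_l^\theta+\varepsilon_na)/\lambda_l(\varepsilon_n)$ equals
$$\Phi_l^n(a)=\int\Lambda_{l,\varepsilon_n}(Z_n+\tau,a)\,F_n(d\tau)+\frac1{\lambda_l(\varepsilon_n)}\int_{U^c}l(\sigma,d_l^\theta+\varepsilon_na)\,\pi_n(d\sigma).$$
The last term is nonnegative. Since $\lambda_l(\varepsilon_n)\ge n^{-q/2}$, A3 and P2 show that it is $o_P(1)$ uniformly in $l$ and in bounded $a$.

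Fix $\beta>0$. By P1, P3 and (7.1), there is $S\ge1$ such that for large $n$, with inner probability at least $1-\beta$,
$$|Z_n|\le S,\qquad F_n(B(0,S))\ge1/2,\qquad\sup_l\Phi_l^n(0)\le S.$$
On this event, (7.2) gives a constant $R'$ such that $\Phi_l^n(a)\ge S+2$ for all $l$ and $|a|\ge R'$. As $e^{-n}n^{q/2}\to0$, we get $\sup_l|T_l^n|\le R'$. This proves (i).

On the same event, the infima of $\Phi_l^n$ and of $M_{l,\varepsilon_n}^F(Z_n,\cdot)$ may both be restricted to a fixed ball. On any fixed ball the two functions differ by $o_P(1)$, uniformly in $l$. Under E this follows from Lemma 7.1, applied to the functions $\Lambda_{l,\varepsilon_n}(x+\cdot,a)$ with $x$ and $a$ bounded. Under the other alternative in P4, it follows directly from (7.1). This proves (ii). □

7.3. *Properties of tangents.*

LEMMA 7.3. (i) *Every sequence $(l_j,r_j)$ with $r_j\to0$ has a subsequence along which a tangent exists. The map $\delta$ is $C$-Lipschitz, and it is onto under* A4(ii). *There is a Borel version of $\Lambda$ that is convex in $a$ and satisfies* (3.1), (7.1) *and* (7.2) *for every $s$. Under* A4(iii) *it also satisfies the second-difference bounds. Under* E *it is continuous and $\Lambda_{l_j,r_j}\to\Lambda$ locally uniformly.*

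(ii) *Let $\nu$ have a finite $q$th moment and, unless* E *holds, a density. Then $\Delta_{l_j,r_j}^\nu\to\Delta_\Lambda^\nu$ locally uniformly, and the limit is continuous. If $x_j\to x$ and $\Delta_{l_j,r_j}^\nu(x_j,a_j)\to0$, then $(a_j)$ is bounded and its limit points minimize $M_\Lambda^\nu(x,\cdot)$.*

(iii) *If $r_j'/r_j\to u>0$, then a subsequence of $(l_j,r_j')$ has the tangent $\Lambda^u(s,a)=c\Lambda(us,ua)$, $\delta^u(s)=\delta(us)/u$, up to a null set of $s$. Here $c>0$, and $c=1$ if $u=1$. If $\nu_u$ is the image of $\nu$ under $\tau\mapsto u\tau$, then*

$$M_{\Lambda^u}^\nu(x,a)=c\,M_\Lambda^{\nu_u}(ux,ua).\tag{7.3}$$

PROOF. Abbreviate the index $(l_j,r_j)$ to $j$.

(i) By A1 and the Arzelà–Ascoli argument, a subsequence of $\delta_j$ converges locally uniformly to a $C$-Lipschitz map with $\delta(0)=0$. Under A4(ii), each $a$ equals $\delta_j(s_j)$ for large $j$, with $|s_j|\le C|a|+1$. So $\delta$ is onto. Under E, the Arzelà–Ascoli argument also applies to $\Lambda_j$, by (7.1), and all the inequalities pass to the limit.

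In general, $\Lambda_j(\cdot,a)/(1+|\cdot|^q)$ is bounded in $L_\infty$. By a diagonal argument, it has weak\* limits along one subsequence for all rational $a$. The bounds (3.1) and (7.1), midpoint convexity and, if applicable, the second-difference bounds give countably many inequalities at rational points. They pass to the limit for $s$ outside one null set. For such $s$, extend $\Lambda(s,\cdot)$ by continuity. On the null set put $\Lambda(s,a)=|a-\delta(s)|^2$ under A4(iii), and $\Lambda(s,a)=|a-\delta(s)|$ otherwise. Convergence for all $a$ follows from (7.1). As before, (3.1) and convexity yield (7.1) and (7.2) for every $s$.

(ii) Let $(x_j,a_j)\to(x,a)$. We claim that $M_j^\nu(x_j,a_j)\to M_\Lambda^\nu(x,a)$. By (7.1) we may take $a_j=a$. Under E, the claim follows by dominated convergence. If $\nu$ has a density $b$, it follows from weak\* convergence, because $(1+|s|^q)b(s-x_j)\to(1+|s|^q)b(s-x)$ in $L_1(ds)$. Thus $M_j^\nu$ converges locally uniformly to a continuous limit. Coercivity gives convergence of the infima and the last assertion.

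(iii) Put $u_j=r_j'/r_j$. Then
$$\Lambda_{l_j,r_j'}(s,a)=\frac{\lambda_{l_j}(r_j)}{\lambda_{l_j}(r_j')}\,\Lambda_j(u_js,u_ja),\qquad\delta_{l_j,r_j'}(s)=\delta_j(u_js)/u_j.$$
The ratio lies between $1/\chi_+(u_j)$ and $1/\chi_-(u_j)$, so it converges along a subsequence. Integrate against a test function, change variables and use (7.1). Identity (7.3) is immediate. □

LEMMA 7.4. *Let $(\Lambda,\delta)$ be a tangent.*

(i) *Let $\mu$ be a probability with a finite $q$th moment. If $a\ne b$ both minimize $\int\Lambda(s,\cdot)\,\mu(ds)$, then* A4(iii) *fails and $\delta(\operatorname{supp}\mu)$ does not meet the open segment $(a,b)$.*

(ii) *Let $F$ be as in the second part of Theorem* 4.1. *Then $M_\Lambda^F(x,\cdot)$ has a unique minimizer $t_\Lambda(x)$. The map $t_\Lambda$ is continuous and $|t_\Lambda-\delta|\le K$, where $K$ depends only on $C$, $q$ and $F$.*

(iii) *In that case, if $t_{\Lambda^u}$ is linear for every $u>0$, then $t_\Lambda=\delta$.*

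PROOF. (i) Under A4(iii) the integral is strictly convex. Next, suppose that $\delta(s_0)=c=\alpha a+(1-\alpha)b$, with $0<\alpha<1$ and $s_0\in\operatorname{supp}\mu$. The function $\alpha\Lambda(s,a)+(1-\alpha)\Lambda(s,b)-\Lambda(s,c)$ is nonnegative by convexity. It is positive for $s$ near $s_0$, by (3.1) and continuity of $\delta$. So $c$ gives a strictly smaller integral, a contradiction.

(ii) Uniqueness follows from (i) under A4(iii), and also under A4(ii), where $\delta$ is onto. Let $p=1$ and let $a<b$ be minimizers. By (i), the interval $\delta(\mathbb R^k)$ lies on one side of $(a,b)$, say in $(-\infty,a]$. Then every $\Lambda(s,\cdot)$ is strictly increasing on $[a,\infty)$, so $b$ is not a minimizer. Continuity of $t_\Lambda$ follows from uniqueness, coercivity and Lemma 7.3(ii).

By (3.1), $M_\Lambda^F(x,\delta(x))\le K_1:=C\int\chi_+(C|\tau|)\,F(d\tau)$. Choose $S$ with $F(B(0,S))\ge1/2$. If $|a-\delta(x)|\ge K:=C(S+2K_1+1)$, then (3.1) gives $M_\Lambda^F(x,a)>K_1$.

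(iii) Apply (ii) to $\Lambda^u$ at the point $x/u$. By linearity, $|t_{\Lambda^u}(x)-\delta(x)|\le Ku$ for all $x$. Linear maps at a bounded distance from each other coincide, so $t_{\Lambda^u}=t_\Lambda$ for every $u$. Let $u\to0$. □

7.4. *Maps that preserve centered normal laws.*

LEMMA 7.5. *Let $t:\mathbb R^k\to\mathbb R$ be continuous, with $|t(z)-t(z')|\le K(1+|z-z'|)$. Suppose that for every positive definite $V$, $t$ maps $N(0,V)$ to a law $N(0,w_V^2)$, where $w_V\ge0$. Then $t$ is linear.*

PROOF. If some $w_V$ is zero, then $t=0$. Assume otherwise, and put
$$|z|_V^2=z^\top V^{-1}z,\qquad b_V=\limsup_{|z|\to\infty}|t(z)|/|z|_V<\infty.$$
We first show that $w_V=b_V$. Let $Z\sim N(0,V)$.

If $b>b_V$, then $|t(z)|\le b|z|_V+K'$ for some $K'$. Hence, as $y\to\infty$,
$$\log P(|t(Z)|\ge y)\le-(1+o(1))\,y^2/(2b^2),$$
and so $w_V\le b$. Thus $0<w_V\le b_V$. Conversely, take $|z_j|\to\infty$ with $|t(z_j)|/|z_j|_V\to b_V$. On $B(z_j,1)$ we have $|t|\ge y_j:=|t(z_j)|-2K$. Therefore
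$$\log P(|t(Z)|\ge y_j)\ge-(1+o(1))\,|z_j|_V^2/2=-(1+o(1))\,y_j^2/(2b_V^2),$$
and so $w_V\ge b_V$.

Now let $V=I$ and $w=w_I$. Choose the sequence $z_j$ above so that $z_j/|z_j|$ tends to a unit vector $e$. For $|\alpha|<1$ put $V_\alpha=(I-\alpha ee^\top)^{-1}$. Evaluating along $z_j$ gives $w_{V_\alpha}^2=b_{V_\alpha}^2\ge w^2/(1-\alpha)$. With $Z$ standard normal and $Y=e^\top Z$, this reads
$$\sqrt{1-\alpha}\;E\big[t(Z)^2e^{\alpha Y^2/2}\big]\ge\frac{w^2}{1-\alpha}.$$
Equality holds at $\alpha=0$, so the two sides have the same derivative there. This gives $E[t(Z)^2Y^2]=3w^2$. Since $t(Z)$ and $Y$ are centered normal,
$$E\big(t(Z)^2-w^2Y^2\big)^2=3w^4-6w^4+3w^4=0.$$
By continuity, $|t(z)|=w|e^\top z|$ for every $z$, and $t$ has a constant sign on each of the half-spaces $\{e^\top z>0\}$ and $\{e^\top z<0\}$. The two signs differ because $t(Z)$ is centered. Hence $t$ is one of the two linear maps $z\mapsto\pm w\,e^\top z$. □
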